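# Windowed Spline-Lasso and the Exact Minimax Risk in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

We study linear regression with $p$ ordered features, where the coefficient vector has at most $s$ nonzero entries and its second differences have norm at most $R$. The oracle inequality of Guo, Hu, Jing, and Zhang for the spline-lasso gives a prediction error of order $\sigma^2s\log p/n$, however smooth the coefficients are. We extend the spline-lasso by measuring sparsity on sliding windows, and prove an oracle inequality that contains theirs and is polynomially smaller for smooth coefficients. For stationary Gaussian designs, this convex estimator attains the minimax risk, including the constant. With independent standard features and small $R$, the risk is asymptotic to $\{2\sigma^2s\log(p/s)/(\omega n)\}^{4/5}R^{2/5}$, where $\omega=4.7300\ldots$ solves $\cos\omega\cosh\omega=1$. We also prove a polynomially improved bound for the unmodified spline-MCP, with no restricted eigenvalue condition.

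KEY WORDS: Clamped beam; Minimax constant; Oracle inequality; Spline-lasso; Spline-MCP.

## 1. INTRODUCTION

We observe $n$ pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ that follow the linear model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $p$ may far exceed $n$. The features have a natural order, as positions on a chromosome do, and $\beta$ is sparse and varies smoothly along this order. Write $\|\cdot\|$ for the Euclidean norm, $\langle v,w\rangle_n=v^Tw/n$, $\|v\|_n^2=\langle v,v\rangle_n$, and $(Lb)_j=b_{j+1}-2b_j+b_{j-1}$ for $1<j<p$.

For such problems, Guo et al. (2016) built on the smooth-lasso of Hebiri and van de Geer (2011) and introduced the spline-lasso,

$$\hat\beta_{\rm spline}=\arg\min_b\{\|Y-Xb\|_n^2+\lambda_1\|b\|_1+\lambda_2\|Lb\|^2\}.$$

Let the columns of $X$ be normalized, $s=\|\beta\|_0$, and $\lambda_1=4\sigma\sqrt{2\log(p/\eta)/n}$. Under a restricted eigenvalue condition with constant $\phi$, their Theorem 1 states that, with probability at least $1-\eta$,

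$$\|X(\hat\beta_{\rm spline}-\beta)\|_n^2\le 4\phi^{-1}\left(\lambda_1\sqrt s+\lambda_2\|L^TL\beta\|\right)^2. \tag{1}$$

Two aspects of this result leave room for improvement.

1. The right side is at least of order $\sigma^2s\log p/(n\phi)$. For a well-conditioned design, smoothness therefore brings no gain over the lasso, and (1) does not give consistency when $s>n$. Yet the simulations of Guo et al. show good performance with $s=79$ and $n=71$.
2. The bound needs a restricted eigenvalue condition, although ordered features are often strongly correlated.

In this article, we address the first point with a convex estimator, the windowed spline-lasso, which equals the spline-lasso when the window length $H$ is one. Its oracle inequality replaces $s$ by $s/H$, at the cost of a term $H^4\|L\beta\|^2$. We then find the exact asymptotic minimax risk and show that this estimator attains it, so no further first-order improvement is possible. For the second point, we show that the spline-MCP of Guo et al. benefits from smoothness under every design.

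Several lines of work are related to ours. Wang and Loh (2020) treated sparse piecewise polynomial coefficients and obtained the lasso rate. Tran, Wei, and Donnat (2022) exploited sparsity of first differences, but not of $\beta$. Exact minimax constants are known under smoothness alone (Pinsker 1980), and under sparsity alone with isotropic Gaussian design (Su and Candès 2016; Guo, Ghosh, Weng, and Maleki 2024). We know of no published exact constant for the two constraints together.

On a single window, our penalty is the sparsity-smoothness penalty of Meier, van de Geer, and Bühlmann (2009). Averaging over shifts goes back to Coifman and Donoho (1995), and Chen and Selesnick (2014) used sliding group penalties for denoising.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

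We give oracle inequalities for fixed designs first, and then turn to optimality. Throughout,

$$\mathcal E(b)=\|X(b-\beta)\|_n^2+\lambda_2\|Lb\|^2,\qquad \|u\|_K^2=\|Xu\|_n^2+\lambda_2\|Lu\|^2 .$$

### 2.1 The Windowed Spline-Lasso

Fix an integer $1\le H\le p$ and let $q=p+H-1$. The windows are

$$W_i=\{i-H+1,\ldots,i\}\cap\{1,\ldots,p\},\qquad i=1,\ldots,q,$$

so each feature lies in exactly $H$ windows. Put

$$|u|_i^2=\|X_{W_i}u_{W_i}\|_n^2+\lambda_2\|Lu_{W_i}\|^2,$$

where $Lu_W$ contains only the second differences formed within $W$. For $\mathcal B\subset\{1,\ldots,q\}$, let

$$\Omega_{\mathcal B}(u)=\frac1H\sum_{i\in\mathcal B}|u|_i,\qquad |u|_{\mathcal B}^2=\frac1H\sum_{i\in\mathcal B}|u|_i^2 .$$

We omit the subscript when $\mathcal B$ contains all windows. The windowed spline-lasso is

$$\hat\beta\in\arg\min_b\{\|Y-Xb\|_n^2+\lambda_1\Omega(b)+\lambda_2\|Lb\|^2\}. \tag{2}$$

This is a second-order cone program. For $H=1$ and normalized columns, $\Omega(b)=\|b\|_1$ and (2) is the spline-lasso.

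The relevant measure of sparsity is $N(b)=|\mathcal A(b)|/H$, where $\mathcal A(b)=\{i:b_{W_i}\ne0\}$. The penalty level depends on the local degrees of freedom

$$d=\max_i\operatorname{tr}S_i,\qquad S_i=X_{W_i}(X_{W_i}^TX_{W_i}+n\lambda_2L^TL)^+X_{W_i}^T .$$

To bound $d$, define for $1\le a<j<a'\le p$ the *tent*

$$G_{a,j,a'}(k)=\frac{\{\min(k,j)-a\}\{a'-\max(k,j)\}}{a'-a}\,1\{a<k<a'\}.$$

Let $\psi_h$ be the maximum of $\|XG\|_n^2/\|G\|^2$ over tents with at most $h$ nonzero entries. For normalized columns, $\psi_h\le h$.

**Proposition 1.** *We have $d\le H$. If $\lambda_2>0$ and $1\le h\le H$ is an integer, then $d\le2\lceil H/h\rceil+\psi_hh^3H/(4\lambda_2)$.*

**Assumption 1, RE$(\mathcal B,\varrho,\phi)$.** We have $\phi>0$, and $\|u\|_K^2\ge\phi|u|_{\mathcal B}^2$ whenever $\Omega_{\mathcal B^c}(u)\le\varrho|u|_{\mathcal B}$.

For $H=1$ this is the assumption of Guo et al.

**Theorem 1.** *Let $\eta\in(0,1)$ and $\lambda_0=\sigma n^{-1/2}\{\sqrt d+\sqrt{2\log(q/\eta)}\}$, where $\sqrt d$ may be omitted if $H=1$. Let $\lambda_1>2\lambda_0$ and $\lambda_\pm=\lambda_1/2\pm\lambda_0$. With probability at least $1-\eta$, the following statements hold.*

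*(a) For every $b$ and $\mathcal B\supset\mathcal A(b)$ satisfying RE$(\mathcal B,\lambda_+\sqrt{N(b)}/\lambda_-,\phi)$,*

$$\mathcal E(\hat\beta)\le\mathcal E(b)+\lambda_+^2N(b)/\phi .$$

*(b) Suppose that $\lambda_1=4\lambda_0$, $\mathcal B\supset\mathcal A(\beta)$, and $|(L\beta)^TLu|\le D|u|_{\mathcal B}$ for all $u$. Put $Q=\lambda_1\sqrt{N(\beta)}+\lambda_2D$. Under RE$(\mathcal B,4Q/\lambda_1,\phi)$,*

$$\|\hat\beta-\beta\|_K^2\le Q^2/\phi,\qquad \Omega(\hat\beta-\beta)\le Q^2/(\lambda_1\phi).$$

Take $H=1$ and, as in Hebiri and van de Geer (2011), let $\mathcal B$ also contain the support of $L^TL\beta$. Then $D=\|L^TL\beta\|$ is admissible, and (b) gives all three inequalities in Theorem 1 of Guo et al., with smaller constants. The gain in rate comes from (a) with $H>1$. To compare it with (1), we state it under ordinary eigenvalue conditions.

**Corollary 1.** *Let $\beta$ have support $A$ of size $s\ge4H$. Suppose that the eigenvalues of every $X_{W_i}^TX_{W_i}/n$ lie in $[1/\Psi,\Psi]$, and that those of $X_A^TX_A/n$ are at most $\Psi$. Take $\lambda_2=\Psi H^4$ and $\lambda_1=6\lambda_0$. Suppose that, for every $B\supset A$ with $|B|\le4s$,*

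$$\|u\|_K^2\ge\phi\|u_B\|^2\quad\text{whenever}\quad\|u_{B^c}\|_1\le4\Psi\sqrt s\,\|u_B\| .$$

*Then $d\le3$ and, with probability at least $1-\eta$,*

$$\|X(\hat\beta-\beta)\|_n^2\le64\max(3,\Psi/\phi)\,\lambda_0^2\,\frac sH+5\Psi H^4\|L\beta\|^2 .$$

Balancing the two terms gives the order $(\sigma^2s\log p/n)^{4/5}\|L\beta\|^{2/5}$. Nothing is assumed about the number or the lengths of the groups of nonzero coefficients.

### 2.2 The Spline-MCP

Let $\rho(y)=\lambda_1\int_0^{|y|}\{1-v/(\gamma\lambda_1)\}_+\,dv$ be the MCP of Zhang (2010). The spline-MCP of Guo et al. minimizes

$$\frac12\|Y-Xb\|_n^2+\sum_{j=1}^p\rho(b_j)+\frac{\lambda_2}2\|Lb\|^2. \tag{3}$$

**Theorem 2.** *Let $X$ be any matrix, with columns $X_j$. Let $h\ge1$ be an integer, $\eta\in(0,1)$, and $\tau=2\sigma^2n^{-1}\{1+\sqrt{\log(2p^2/\eta)}\}^2$. Choose*

$$\lambda_2\ge\psi_hh^4/4,\qquad 1/\gamma>\max_j\|X_j\|_n^2+6\lambda_2,\qquad\gamma\lambda_1^2=16\tau/h .$$

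*With probability at least $1-\eta$, every global minimizer $\check\beta$ of (3) satisfies*

$$\mathcal E(\check\beta)\le\inf_b\left\{3\mathcal E(b)+\frac{64\tau\|b\|_0}{h}\right\}+16\tau .$$

Bounds of order $\tau s$ without eigenvalue conditions are classical for $\ell_0$ penalties; see, for example, Bunea, Tsybakov, and Wegkamp (2007). Theorem 2 goes below that order. Suppose that $\|\beta\|_0\le s$, $\|L\beta\|\le R$, and $0<R^2\le\tau s$. For every design with normalized columns, taking $h=\lceil(\tau s/R^2)^{1/6}\rceil$ and $\lambda_2=h^5/4$ gives

$$\|X(\check\beta-\beta)\|_n^2\le C\{\tau+(\tau s)^{5/6}R^{1/3}\}.$$

If $\psi_h$ is bounded, a different choice of $h$ improves the second term to $(\tau s)^{4/5}R^{2/5}$.

### 2.3 The Exact Minimax Risk

For $R>0$, let $\Theta=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|L\beta\|\le R\}$. The parameters $p,s,R,\sigma$ may depend on $n$.

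**Condition A.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. Here $\Sigma_{jk}=c_{j-k}$ for a fixed, symmetric, absolutely summable sequence whose spectral density $f(\theta)=\sum_kc_ke^{ik\theta}$ is positive.

Write $\|u\|_\Sigma^2=\sum_{j,k}c_{j-k}u_ju_k$. The least roughness of a sequence with $\ell$ nonzero entries is

$$\kappa_\ell=\inf\{\|Lu\|^2/\|u\|_\Sigma^2:\ u\in\mathbb R^{\mathbb Z},\ 1\le\|u\|_0\le\ell\}.$$

Let $\kappa$ be the greatest convex function on $[1,\infty)$ with $\kappa(\ell)\le\kappa_\ell$ for all integers $\ell\ge1$. Define

$$\Lambda=\log(p/s),\qquad t=\frac{2\sigma^2\Lambda}n,\qquad \ell_*=\min\Big\{y\ge1:\frac{ts\,\kappa(y)}y\le R^2\Big\},\qquad r=\frac{ts}{\ell_*}.$$

**Condition B.** As $n\to\infty$, we have $p/s\to\infty$, $s/\ell_*\to\infty$, $r/\sigma^2\to0$, and $(\log p)/n\to0$.

**Condition C.** The tuning parameters in (2) are $\lambda_1=2(1+\delta)\sqrt t$ and $\lambda_2=h^4$, where $\delta>0$, $h\ge0$ is an integer, and

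$$\frac h{\ell_*}\to0,\qquad\frac H{\ell_*}\to\infty,\qquad\delta\to0,\qquad\frac1{\delta^2}\left\{\frac r{\sigma^2}+\frac H{(h+1)\Lambda}\right\}\to0 .$$

Condition B allows $s\gg n$. Under it, Condition C can always be met: take $h=\lfloor\ell_*\Lambda^{-1/4}\rfloor$ and $H=\lceil\ell_*\Lambda^{1/4}\rceil$, and let $\delta\to0$ slowly enough.

**Theorem 3.** *Suppose that Conditions A and B hold. Let $\mathcal L(b)$ denote either $\|X(b-\beta)\|_n^2$ or $\|b-\beta\|_\Sigma^2$. For every $\epsilon>0$,*

$$\inf_{\tilde\beta}\sup_{\beta\in\Theta}P\{\mathcal L(\tilde\beta)>(1-\epsilon)r\}\to1, \tag{4}$$

*where the infimum is over all estimators. Under Condition C, the windowed spline-lasso satisfies*

$$\sup_{\beta\in\Theta}P\{\mathcal L(\hat\beta)>(1+\epsilon)r\}\to0. \tag{5}$$

*If $ts/R^2\to\infty$, then*

$$r\sim\left\{\frac{2\sigma^2s\log(p/s)}{\omega n}\right\}^{4/5}\{f(0)R^2\}^{1/5}, \tag{6}$$

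*where $\omega=4.7300\ldots$ is the smallest positive root of $\cos\omega\cosh\omega=1$.*

The least favorable coefficients consist of about $s/\ell_*$ bumps. Each has squared norm just below $t$, the level at which a bump can be located. The smoothest bump of a given width and norm is the first mode of a clamped beam, which explains $\omega$. For $\Sigma=I$ we have $\kappa_1=6$. Thus $r$ equals the value $ts$ of Su and Candès (2016) exactly when $R^2\ge6ts$.

### 2.4 Second-Stage Tuning by Validation

Knowledge of $s$, $R$, and $\Sigma$ is unnecessary. Hold out $m=\lceil n/\log\log p\rceil$ observations. On the rest, compute (2) for all $H\in\{1,2,4,\ldots\}$ and $h\in\{0,1,2,4,\ldots\}$ not exceeding $p$, with

$$\lambda_2=h^4,\qquad\lambda_1=2\sigma k/\sqrt{n-m},\qquad k=1,\ldots,\lceil2\sqrt{\log p}\,\rceil .$$

Select the fit with the smallest held-out residual sum of squares.

**Corollary 2.** *If Conditions A and B hold and $nr/\sigma^2\gg(\log\log p)^2$, the selected estimator satisfies (5) for $\mathcal L(b)=\|b-\beta\|_\Sigma^2$.*

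## 3. AN EXAMPLE

Let $\beta_j=F((j-j_0)/s)$, where $F\in C^2(\mathbb R)$ vanishes outside $[0,1]$, $\int(F'')^2\le1$, and $j_0$ is unknown. Then $\beta\in\Theta$ with $R^2=s^{-3}$. Take $\sigma=1$, $s\sim n^a$, and $p\sim n^{a'}$, with $1/4<a<4$ and $a'>a$. Condition B holds, and

$$r\sim(t/\omega)^{4/5}\{f(0)s\}^{1/5}\asymp n^{(a-4)/5}(\log n)^{4/5}.$$

The two covariance structures simulated by Guo et al., $\Sigma=I$ and $\Sigma_{jk}=0.5^{|j-k|}$, have $f(0)=1$ and $f(0)=3$.

Even with $\phi$ of order one, the bound (1) is at least of order $n^{a-1}\log n$. It is polynomially larger throughout this range. It gives consistency only for $a<1$, whereas Theorem 3 gives consistency for $a<4$.

## 4. DISCUSSION

Smoothness reduces the cost of estimating ordered sparse coefficients by a polynomial factor, and a convex estimator realizes the whole reduction.

The results have some limits. For $H=1$, Theorem 1 improves the form and constants of (1), but not its order. Theorem 2 concerns global minimizers of a strongly concave penalty, and we claim no efficient algorithm for them. Theorem 3 is a statement in probability with known $\sigma$, and it does not cover bounded $p/s$ or bounded $s/\ell_*$. We have not examined numerical performance.

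## APPENDIX

We use two decompositions repeatedly.

*Tents.* Strictly between $a$ and $a'$, the second difference of $G_{a,j,a'}$ is $-1$ at $j$ and zero elsewhere. Hence, on $\{a,\ldots,a'\}$,

$$u=(\text{affine interpolant of }u_a\text{ and }u_{a'})-\sum_{a<j<a'}(Lu)_jG_{a,j,a'}. \tag{A.1}$$

A tent with $\ell$ nonzero entries has height at most $(\ell+1)/4\le\ell/2$, so $\|G\|^2\le\ell^3/4$. A *run* is a maximal interval of nonzero entries. Applying (A.1) to each run with its two neighboring zeros, and then the Cauchy–Schwarz inequality, gives

$$\|u\|^2\le\tfrac14\|u\|_0^4\|Lu\|^2\quad\text{for finitely supported }u\in\mathbb R^{\mathbb Z}. \tag{A.2}$$

*Clusters.* For an integer $g\ge2$, cut the support of $u$ at every gap of at least $g$ zeros. This writes $u=\sum_ku^{[k]}$ as a sum of *$g$-clusters*. A cluster with $\ell$ nonzero entries spans at most $g\ell$ positions, so it meets at most $g\ell+H$ windows. The vectors $Lu^{[k]}$ have disjoint supports. Except for the first and last clusters, $\|Lu^{[k]}\|$ is unchanged by extension by zero to $\mathbb Z$.

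Under Condition A, let $f_-$ and $f_+$ be the minimum and maximum of $f$. Then $f_-\|u\|^2\le\|u\|_\Sigma^2\le f_+\|u\|^2$, and

$$\Big|\|u\|_\Sigma^2-\sum_k\|u^{[k]}\|_\Sigma^2\Big|\le\epsilon_g\sum_k\|u^{[k]}\|_\Sigma^2,\qquad\epsilon_g=f_-^{-1}\sum_{|j|>g}|c_j|\to0. \tag{A.3}$$

### Proofs of Proposition 1 and Theorem 1

Two lemmas are needed. Put $\xi_i=(\varepsilon^TS_i\varepsilon/n)^{1/2}$ and $\zeta_i=\sqrt n\,\xi_i/\sigma$.

**Lemma A.1.** *The variable $\xi_i$ is the smallest constant such that $|\langle\varepsilon,X_{W_i}u_{W_i}\rangle_n|\le\xi_i|u|_i$ for all $u$. Consequently, $|\langle\varepsilon,Xu\rangle_n|\le H^{-1}\sum_i\xi_i|u|_i$. Moreover, $E\zeta_i^2=\operatorname{tr}S_i$ and, for $y\ge0$,*

$$P(\zeta_i>\sqrt d+y)\le e^{-y^2/2},\qquad E(\zeta_i-\sqrt d-y)_+^2\le2e^{-y^2/2}.$$

*Proof.* The first claim is the Cauchy–Schwarz inequality for the quadratic form $|u|_i^2$, whose matrix has $X_{W_i}^T\varepsilon$ in its range. The second follows from $Xu=H^{-1}\sum_iX_{W_i}u_{W_i}$. Since $0\preceq S_i\preceq I$, the variable $\zeta_i$ is a 1-Lipschitz function of $\varepsilon/\sigma$, with mean at most $\sqrt d$. Gaussian concentration gives the tail bound, and integration gives the last claim. ∎

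**Lemma A.2.** *For any $b$, with $u=\hat\beta-b$ and $\mathcal A=\mathcal A(b)$,*

$$\mathcal E(\hat\beta)+\|u\|_K^2\le\mathcal E(b)+\frac1H\sum_{i\in\mathcal A}(2\xi_i+\lambda_1)|u|_i+\frac1H\sum_{i\notin\mathcal A}(2\xi_i-\lambda_1)|u|_i .$$

*Proof.* We use first-order optimality, as in Koltchinskii, Lounici, and Tsybakov (2011). The objective in (2) is $\|\cdot\|_K^2$ plus a convex function, so its value at $b$ exceeds its minimum by at least $\|u\|_K^2$. Thus

$$\mathcal E(\hat\beta)+\|u\|_K^2\le\mathcal E(b)+2\langle\varepsilon,Xu\rangle_n+\lambda_1\{\Omega(b)-\Omega(\hat\beta)\}.$$

Now use Lemma A.1 and $\Omega(b)-\Omega(\hat\beta)\le\Omega_{\mathcal A}(u)-\Omega_{\mathcal A^c}(u)$. ∎

*Proof of Proposition 1.* Clearly $\operatorname{tr}S_i\le\operatorname{rank}S_i\le H$. For the second bound we use the projection device of Dalalyan, Hebiri, and Lederer (2017). Cut $W_i$ into at most $\lceil H/h\rceil$ intervals of at most $h$ points. By (A.1), every $v$ supported on $W_i$ equals $v_0-\sum_j(Lv)_jG_j$. Here $v_0$ lies in a fixed space $V$ of dimension at most $2\lceil H/h\rceil$, and there are at most $H$ fixed tents, each with $\|XG_j\|_n^2\le\psi_hh^3/4$. If $\Pi$ is the projection onto $XV$, then

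$$\langle\varepsilon,Xv\rangle_n=\langle\Pi\varepsilon,Xv\rangle_n-\sum_j(Lv)_j\langle(I-\Pi)\varepsilon,XG_j\rangle_n .$$

Therefore $\xi_i^2\le\|\Pi\varepsilon\|_n^2+\lambda_2^{-1}\sum_j\langle(I-\Pi)\varepsilon,XG_j\rangle_n^2$. Take expectations. ∎

*Proof of Theorem 1.* By Lemma A.1, $\max_i\xi_i\le\lambda_0$ with probability at least $1-\eta$. For $H=1$, use instead $P(|N(0,1)|>y)\le e^{-y^2/2}$. We work on this event and note that $\Omega_{\mathcal A}(u)\le\sqrt{N(b)}\,|u|_{\mathcal B}$.

For (a), Lemma A.2 gives

$$\mathcal E(\hat\beta)+\|u\|_K^2\le\mathcal E(b)+2\lambda_+\sqrt{N(b)}\,|u|_{\mathcal B}-2\lambda_-\Omega_{\mathcal B^c}(u).$$

If the last two terms have a nonpositive sum, we are done. Otherwise Assumption 1 gives $|u|_{\mathcal B}\le\|u\|_K/\sqrt\phi$, and $2xy-x^2\le y^2$ finishes the proof.

For (b), take $b=\beta$. Since $\mathcal E(\hat\beta)-\mathcal E(\beta)=\|u\|_K^2+2\lambda_2(L\beta)^TLu$, Lemma A.2 gives

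$$2\|u\|_K^2+\tfrac12\lambda_1\Omega(u)\le2Q|u|_{\mathcal B}.$$

Assumption 1 therefore applies, and the right side is at most $2Q\|u\|_K/\sqrt\phi$. Both bounds follow. ∎

### Proof of Corollary 1

Since $\psi_H\le\Psi$, Proposition 1 gives $d\le3$. Split $\beta$ into 2-clusters. Let $b$ retain the first, the last, and those with more than $2H$ nonzero entries. At most $s/(2H)+2\le s/H$ clusters are retained. Hence $N(b)\le3s/H$, and $B=A\cup\bigcup_{i\in\mathcal A}W_i$ has at most $4s$ elements, where $\mathcal A=\mathcal A(b)$. Applying (A.2) to each discarded cluster gives $\|b-\beta\|^2\le4H^4\|L\beta\|^2$. Thus $\mathcal E(b)\le5\Psi H^4\|L\beta\|^2$.

Suppose that $\Omega_{\mathcal A^c}(u)\le2\sqrt{N(b)}\,|u|_{\mathcal A}$. Then

$$\|u_{B^c}\|_1\le\sqrt{H\Psi}\,\Omega_{\mathcal A^c}(u)\le2\sqrt{3s\Psi}\,|u|_{\mathcal A},\qquad|u|_{\mathcal A}^2\le\Psi\|u_B\|^2+\lambda_2\|Lu\|^2 .$$

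If $\lambda_2\|Lu\|^2\ge|u|_{\mathcal A}^2/4$, then $\|u\|_K^2\ge|u|_{\mathcal A}^2/4$. Otherwise $|u|_{\mathcal A}^2\le4\Psi\|u_B\|^2/3$, so the hypothesis applies and gives $\|u\|_K^2\ge3\phi|u|_{\mathcal A}^2/(4\Psi)$. Apply Theorem 1(a) with $\lambda_+=4\lambda_0$ and $\lambda_-=2\lambda_0$. ∎

### Proof of Theorem 2

**Lemma A.3.** *If $\lambda_2\ge\psi_hh^4/4$, then with probability at least $1-\eta$,*

$$\langle\varepsilon,Xu\rangle_n\le\{\tau(4\|u\|_0/h+2)\}^{1/2}\|u\|_K\quad\text{for all }u .$$

*Proof.* Call a vector a *piece* if it is affine on an interval and zero elsewhere. Sums of $k$ pieces lie in at most $p^{2k}$ subspaces, each of dimension at most $2k$. The projection of $\varepsilon/\sigma$ onto the image under $X$ of one such subspace has norm above $\sqrt{2k}+\sqrt{2k\log(2p^2/\eta)}$ with probability at most $\{\eta/(2p^2)\}^k$. By a union bound, with probability at least $1-\eta$,

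$$\langle\varepsilon,Xv\rangle_n\le\sqrt{k\tau}\,\|Xv\|_n\quad\text{for all }k\text{ and all sums }v\text{ of }k\text{ pieces}. \tag{A.4}$$

Fix $u$. For each run of length at most $h$ that contains neither $1$ nor $p$, apply (A.1) between its neighboring zeros; the affine part vanishes. Cut the other runs into intervals of at most $h$ points and apply (A.1) on each. At most $2\|u\|_0/h+2$ such intervals are needed. We obtain

$$u=v-\sum_{j\in T}(Lu)_jG_j,$$

where $v$ is a sum of at most $2\|u\|_0/h+2$ pieces, $T\subset\operatorname{supp}u$, and $\|XG_j\|_n^2\le\psi_hh^3/4$.

We now use Maurey's sampling argument (Pisier 1981). Retain each term of the sum independently with probability $1/h$, multiply the retained terms by $h$, and call the result $\tilde u$. With $E'$ denoting expectation over this sampling,

$$E'\tilde u=u,\qquad E'\|X\tilde u\|_n^2\le\|Xu\|_n^2+\tfrac14\psi_hh^4\|Lu\|^2\le\|u\|_K^2 .$$

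A tent is a sum of two pieces, so $\tilde u$ is a sum of $k$ pieces with $E'k\le4\|u\|_0/h+2$. Apply (A.4) to $\tilde u$, take $E'$, and use the Cauchy–Schwarz inequality. ∎

We now prove the theorem. By the choice of $\gamma$, (3) is strictly concave in $b_j$ on each of the two intervals where $0<|b_j|<\gamma\lambda_1$. No minimizer has an entry there. (This link to the $\ell_0$ penalty is known; see Soubies, Blanc-Féraud, and Aubert 2015.) With $\alpha=\gamma\lambda_1^2=16\tau/h$, we thus have $2\sum_j\rho(\check\beta_j)=\alpha\|\check\beta\|_0$, whereas $2\sum_j\rho(b_j)\le\alpha\|b\|_0$ for every $b$. For $u=\check\beta-b$, minimality gives

$$\mathcal E(\check\beta)+\alpha\|\check\beta\|_0\le\mathcal E(b)+\alpha\|b\|_0+2\langle\varepsilon,Xu\rangle_n .$$

By Lemma A.3, the last term is at most

$$\tfrac14\|u\|_K^2+\alpha\|u\|_0+8\tau\le\tfrac12\mathcal E(\check\beta)+\tfrac12\mathcal E(b)+\alpha\|\check\beta\|_0+\alpha\|b\|_0+8\tau .$$

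Rearranging completes the proof. ∎

### Proof of Theorem 3

Constants $C$ may depend on $(c_k)$. The first lemma identifies $\omega$, and the second constructs the oracle.

**Lemma A.4.** *The function $\kappa$ is decreasing, $\kappa(y)\asymp y^{-4}$ on $[1,\infty)$, and $y^4\kappa(y)\to\omega^4/f(0)$. For each $y\ge1$, there are integers $\ell_1\le y\le\ell_2\le C\ell_1$ and $a\in[0,1]$ with*

$$y=a\ell_1+(1-a)\ell_2,\qquad\kappa(y)=a\kappa_{\ell_1}+(1-a)\kappa_{\ell_2}. \tag{A.5}$$

*Proof.* We use the classical clamped beam eigenvalue: the minimum of $\int(F'')^2/\int F^2$ over nonzero $F\in H_0^2(0,1)$ is $\omega^4$.

First let $\Sigma=I$. Sampling functions in $C_c^\infty(0,1)$ at the points $j/\ell$ shows that $\limsup\ell^4\kappa_\ell\le\omega^4$.

For the reverse inequality, take near-minimizers $u$ along a subsequence realizing $\liminf\ell^4\kappa_\ell$. By keeping the 2-cluster with the smallest ratio, we may assume that $u$ is supported in $\{1,\ldots,2\ell\}$. Normalize so that $\|u\|^2=\ell$. Let $B_2$ be the centered quadratic B-spline and $F_\ell(y)=\sum_ju_jB_2(\ell y-j)$. Then

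$$\int(F_\ell'')^2=\ell^4\|Lu\|^2/\|u\|^2=O(1),\qquad F_\ell(j/\ell)=u_j+(Lu)_j/8 .$$

The $F_\ell$ are supported in $[-1,4]$, so a subsequence converges weakly in $H^2$ and uniformly to some $F$. Since $\|Lu\|\to0$, we have $\max_j|u_j-F(j/\ell)|\to0$, and hence $\int F^2=1$.

For each $\epsilon>0$, the open set $\{|F|>\epsilon\}$ eventually contains at most $\ell$ of the points $j/\ell$. Thus $\{F\ne0\}$ has measure at most one. So does the open set $\{(F,F')\ne(0,0)\}$, because simple zeros are isolated. On each component $I$ of this set, $F\in H_0^2(I)$ and $|I|\le1$, so $\int_I(F'')^2\ge\omega^4\int_IF^2$. Summing and using weak lower semicontinuity gives $\liminf\ell^4\kappa_\ell\ge\omega^4$.

For general $\Sigma$, continuity gives $|f(\theta)-f(0)|\le\epsilon+C_\epsilon\{2\sin(\theta/2)\}^4$. By Parseval's identity, $\|u\|_\Sigma^2/\|u\|^2\to f(0)$ whenever $\|Lu\|/\|u\|\to0$. This applies to the near-minimizers for both $\Sigma$ and $I$, so $\ell^4\kappa_\ell\to\omega^4/f(0)$.

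By (A.2), $\kappa(y)\ge4/(f_+y^4)$. As $\kappa_\ell$ is positive and tends to zero, $\kappa$ is decreasing and piecewise linear, with infinitely many vertices among the points $(\ell,\kappa_\ell)$. Also $\kappa(y)\le\kappa_{\lfloor y\rfloor}\le Cy^{-4}$. Consecutive vertices satisfy $\kappa((\ell_1+\ell_2)/2)\ge\kappa(\ell_1)/2$, which forces $\ell_2\le C\ell_1$. This proves (A.5). The limit of $y^4\kappa(y)$ follows from $\kappa(y)\le\kappa_{\lfloor y\rfloor}$, (A.5), and convexity of $y^{-4}$. ∎

If $ts/R^2\to\infty$, then $\ell_*\to\infty$ and $ts\,\kappa(\ell_*)/\ell_*=R^2$. Lemma A.4 therefore gives (6). From now on, put $N=s/\ell_*=r/t$.

**Lemma A.5.** *For every $\beta\in\Theta$ there is a nonrandom $b$ such that, uniformly in $\beta$,*

$$\|b-\beta\|_\Sigma^2+\lambda_2\|Lb\|^2+tN(b)\le\{1+o(1)\}r .$$

*Proof.* Choose $g\to\infty$ with $g\ell_*/H\to0$. Split $\beta$ into $g$-clusters $\beta^{[k]}$ with $s_k$ nonzero entries. Let $b$ retain the first, the last, and those with $\|\beta^{[k]}\|_\Sigma^2>t$.

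For the clusters other than the first and last, put $w_k=\min(\|\beta^{[k]}\|_\Sigma^2,t)$ and $w=\sum_kw_k$. By (A.3) and the count of windows,

$$\|b-\beta\|_\Sigma^2+tN(b)\le(1+\epsilon_g)w+2t+tgs/H=(1+\epsilon_g)w+o(r).$$

If $w>0$, then $1\le\sum_kw_ks_k/w\le ts/w$. Jensen's inequality gives

$$R^2\ge\sum_kw_k\kappa_{s_k}\ge w\,\kappa(ts/w).$$

By the definition of $\ell_*$, this implies $ts/w\ge\ell_*$, that is, $w\le r$.

Finally, $\lambda_2\|Lb\|^2\le h^4R^2$. If $h\ge1$ and $n$ is large, then $\ell_*>1$, so $R^2=r\kappa(\ell_*)\le Cr/\ell_*^4$. Hence $h^4R^2=o(r)$. ∎

**The upper bound (5).** Fix $\beta$ and the corresponding $b$, and put $v=b-\beta$. Each statement below holds with probability tending to one, uniformly over $\Theta$. Conditions B and C imply $h<H\le p$ for large $n$.

We use the matrix deviation inequality (Liaw et al. 2017). For bounded $T\subset\mathbb R^p$, $z\sim N(0,\Sigma)$, and $y>0$, it states that, with probability at least $1-2e^{-y^2}$,

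$$\sup_{u\in T}\big|\|Xu\|_n-\|u\|_\Sigma\big|\le\frac C{\sqrt n}\Big(E\sup_{u\in T}|z^Tu|+y\sup_{u\in T}\|u\|_\Sigma\Big). \tag{A.6}$$

*Step 1: single windows.* There are at most $p^3$ tents and $\log p=o(n)$, so chi-squared concentration gives $\psi_h\le2f_+$ when $h\ge1$. By Proposition 1, whether or not $h=0$,

$$d\le\bar d:=CH/(h+1)=o(\delta^2\Lambda).$$

Let $[u]_i$, $[u]$, $\bar\Omega(u)$, and $\|u\|_*$ be the versions of $|u|_i$, $|u|$, $\Omega(u)$, and $\|u\|_K$ with $\Sigma$ in place of $X^TX/n$. Apply Proposition 1 and Lemma A.1 to the $p\times p$ design $\sqrt p\,\Sigma^{1/2}$. This gives variables $\bar\zeta_i$ with $|z_{W_i}^Tu_{W_i}|\le\bar\zeta_i[u]_i$ and

$$E\bar\zeta_i^2\le\bar d,\qquad E(\bar\zeta_i-\mu)_+^2\le2s/p,\qquad\mu=\sqrt{\bar d}+\sqrt{2\Lambda}. \tag{A.7}$$

The $\zeta_i$ obey the same bounds conditionally on $X$. Apply (A.6), with $y^2=2\log p$, to the vectors supported on $W_i$ with $[u]_i\le1$. A union bound gives $|u|_i=\{1+o(1)\}[u]_i$ for all $i$ and $u$.

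A pair $j,k$ lies in $(H-|j-k|)_+$ windows, and $\sum_k|c_k|\min(1,|k|/H)\to0$. Therefore

$$\max(|u|,[u])\le\{1+o(1)\}\|u\|_*. \tag{A.8}$$

*Step 2: the whole design.* Let $\nu(u)=\|u\|_*+\delta\bar\Omega(u)/\sqrt N$. We have

$$|z^Tu|\le\mu\bar\Omega(u)+[u]\Big\{\frac1H\sum_i(\bar\zeta_i-\mu)_+^2\Big\}^{1/2}.$$

By (A.7), (A.8), and $q\le2p$,

$$E\sup_{\nu(u)\le1}|z^Tu|\le C\big(\sqrt{N\Lambda}/\delta+\sqrt{s/H}\big)=o(\sqrt n),$$

since $s/H=o(N)$ and $N\Lambda/n=r/(2\sigma^2)$. Also $\|v\|_\Sigma=O(\sqrt r)$. Apply (A.6), with $y=n^{1/4}$, to the set $\{u+av:\nu(u)+|a|\sqrt r\le1\}$. For all $u$ and all real $a$, this gives

$$\big|\|X(u+av)\|_n-\|u+av\|_\Sigma\big|\le o(1)\{\nu(u)+|a|\sqrt r\}. \tag{A.9}$$

The cases $u=0$ and $a=0$ yield, respectively,

$$\mathcal E(b)+tN(b)\le\{1+o(1)\}r,\qquad\|u\|_*\le\{1+o(1)\}\|u\|_K+o(1)\,\delta\,\Omega(u)/\sqrt N. \tag{A.10}$$

*Step 3: the error.* Now let $u=\hat\beta-b$. As in analyses of the lasso below the universal penalty level (for example, Bellec 2018), we control the exceedances of the noise in mean square. For large $n$, $\sigma\mu/\sqrt n\le(1+\delta/2)\sqrt t$. Add $\delta\sqrt t\,\Omega(u)$ to both sides in Lemma A.2 and use the Cauchy–Schwarz inequality. This gives

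$$\mathcal E(\hat\beta)+\|u\|_K^2+\delta\sqrt t\,\Omega(u)\le\mathcal E(b)+2U|u|,$$

where

$$U=(1+\tfrac32\delta)\sqrt{tN(b)}+\frac\sigma{\sqrt n}\Big\{\frac1H\sum_{i\in\mathcal A(b)}\zeta_i^2+\frac1H\sum_i(\zeta_i-\mu)_+^2\Big\}^{1/2}.$$

The expression in braces has conditional mean at most $N(b)\bar d+4s/H=o(N\Lambda)$. By Markov's inequality, $U^2\le tN(b)+o(r)=O(tN)$. Then (A.8) and (A.10) give

$$2U|u|\le\|u\|_K^2+\{1+o(1)\}U^2+\tfrac12\delta\sqrt t\,\Omega(u).$$

Consequently,

$$\mathcal E(\hat\beta)+\tfrac12\delta\sqrt t\,\Omega(u)\le\{1+o(1)\}r .$$

This proves (5) for the first loss. It also gives $\delta\Omega(u)/\sqrt N=O(\sqrt r)$ and $\|u\|_K\le\mathcal E(\hat\beta)^{1/2}+\mathcal E(b)^{1/2}=O(\sqrt r)$. Hence $\nu(u)=O(\sqrt r)$, and (A.9) with $a=1$ proves (5) for the second loss.

**The lower bound (4).** We adapt the independent block prior of sparse estimation (see Su and Candès 2016), replacing spikes by extremal bumps.

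*Step 1: the prior.* Fix $\epsilon\in(0,1)$, let $g=\lceil\Lambda\rceil$, and take $\ell_1,\ell_2,a$ from (A.5) with $y=\ell_*$. For $k=1,2$, split a near-minimizer for $\kappa_{\ell_k}$ into $g$-clusters, and keep the one with the smallest ratio. By (A.3), for large $n$, rescaling it gives a single cluster $v_k$ with

$$\|v_k\|_0\le\ell_k,\qquad\|v_k\|_\Sigma^2=(1-\epsilon)t,\qquad\|Lv_k\|^2\le t\kappa_{\ell_k}.$$

Put $N'=\lfloor aN\rfloor+\lfloor(1-a)N\rfloor\sim N$. Form $N'$ disjoint blocks in $\{1,\ldots,p\}$, each consisting of

$$M=\lfloor p/\{N'g(\ell_2+2)\}\rfloor$$

cells of length $g(\ell_2+2)$. Since $N'\ell_2\asymp s$, we have $\log M\sim\Lambda$.

Assign $v_1$ to $\lfloor aN\rfloor$ blocks and $v_2$ to the rest. Independently in each block, choose a cell uniformly and place the bump in it, with at least $g$ zeros on either side. Every resulting $\beta$ lies in $\Theta$, because $\|\beta\|_0\le N\ell_*=s$ and $\|L\beta\|^2\le Nt\kappa(\ell_*)\le R^2$.

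If two configurations differ in $k$ blocks, then (A.3) gives, uniformly,

$$\|\beta-\beta'\|_\Sigma^2=\{2+o(1)\}k(1-\epsilon)t. \tag{A.11}$$

There are at most $M^{2N'}=e^{o(n)}$ pairs. By chi-squared concentration, with probability tending to one, (A.11) also holds for $\|X(\beta-\beta')\|_n^2$ for all pairs. Fix such an $X$.

*Step 2: a bump cannot be located.* Fix a block with true cell $J$. Let $\pi_j$ be the posterior probability of cell $j$, given $Y$ and the cells of all other blocks. Condition on the true $\beta$, let $\beta^{(j)}$ be $\beta$ with this bump moved to cell $j$, and put $Z_j=\varepsilon^TX(\beta^{(j)}-\beta)/\sigma^2$. Then

$$\log(\pi_j/\pi_J)=Z_j-\tfrac12EZ_j^2,\qquad E(Z_j-Z_k)^2=\{4+o(1)\}(1-\epsilon)\Lambda\quad(j\ne k),$$

and $Z_J=0$. The Sudakov–Fernique comparison with independent normal variables gives $E\max_jZ_j\ge\{2-o(1)\}\sqrt{1-\epsilon}\,\Lambda$. The variance of the maximum is at most $\max_jEZ_j^2=O(\Lambda)$. Hence

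$$\max_j\log(\pi_j/\pi_J)\ge2\{\sqrt{1-\epsilon}-(1-\epsilon)-o_P(1)\}\Lambda\to\infty .$$

It follows that $E\pi_J\to0$, uniformly over blocks. By conditional Jensen's inequality,

$$E\sum_jP(J=j\mid Y)^2\le E\sum_j\pi_j^2=E\pi_J\to0 .$$

Thus two independent draws from the posterior given $Y$ agree in only $o_P(N)$ blocks. By (A.11), their squared distance is $\{2+o_P(1)\}(1-\epsilon)r$ in either loss.

*Step 3: conclusion.* Fix an integer $m>1/\epsilon$, and draw $\beta^1,\ldots,\beta^m$ independently from the posterior. Let $\|\cdot\|_{\mathcal L}$ be the Euclidean seminorm that defines the loss. Every estimator satisfies

$$\max_i\|\tilde\beta-\beta^i\|_{\mathcal L}^2\ge\frac1{2m^2}\sum_{i,j}\|\beta^i-\beta^j\|_{\mathcal L}^2=\{1-1/m+o_P(1)\}(1-\epsilon)r,$$

and the right side does not depend on $\tilde\beta$. Under the prior, Jensen's inequality now gives

$$P\{\mathcal L(\tilde\beta)\le(1-\epsilon)^2r\}^m\le P\Big\{\max_i\|\tilde\beta-\beta^i\|_{\mathcal L}^2\le(1-\epsilon)^2r\Big\}\to0 .$$

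Since $\epsilon$ is arbitrary, (4) follows. ∎

### Proof of Corollary 2

Replacing $n$ by $n-m$ multiplies $t$ by a factor $a\ge1$ with $a\to1$. As $\kappa$ is decreasing, the new $\ell_*$ lies in $[\ell_*,a\ell_*]$, so $r$ changes by a factor $1+o(1)$. Condition C is preserved when $H$ and $h$ are rounded down to the grid and $\lambda_1$ is rounded up. Thus one candidate satisfies (5).

There are $M_0=O(\log^3p)$ candidates, and $(\log M_0)/m=o(r/\sigma^2)=o(1)$. Condition on the training data, and let $e_k$ be the $\|\cdot\|_\Sigma$ error of candidate $k$. Chi-squared and normal tail bounds show that, with probability tending to one, all held-out mean squared residuals equal

$$\text{a common term}+\{1+o(1)\}e_k^2+o(\sqrt r)\,e_k ,$$

uniformly in $k$. The selected candidate therefore has error at most $\{1+o(1)\}\min_ke_k+o(\sqrt r)$. ∎
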